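# Empirical likelihood inference and optimal rates for the monotone index model with endogenous regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the monotone index model with endogenous regressors, in which recovering the link function is an ill-posed inverse problem. We suppose that the index coefficients are identified by functions of the $q$ instruments that are mean independent of the index and lie in a Sobolev ball of order $s$. Under boundedness and Lipschitz conditions, the minimax rate for the coefficients is $n^{-1/2}$ if $s>q/4$, $n^{-1/2}(\log n)^{1/4}$ if $s=q/4$, and $n^{-2s/q}$ if $s<q/4$. No source condition or bound on the degree of ill-posedness is imposed, and the link may jump. One estimator, with no regularization parameter, attains the rate for all $s>q/4$. In that range, under completeness and a nonsingular variance, we also obtain an empirical likelihood statistic with a standard chi-squared limit, uniformly over monotone links with a common bound.

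## 1. Introduction

Index models are often applied to regressors, such as prices or total expenditure, that are correlated with the error. With instrumental variables, the unknown link then solves an integral equation of the first kind, and it may be estimable only at a logarithmic rate. Chen, Chernozhukov, Lee and Newey (2014) studied local identification in this model. Methods for it and for related models include sieve minimum distance (Ai and Chen, 2003; Chen and Pouzo, 2009), sieve empirical likelihood (Otsu, 2011), Tikhonov regularization (Birke, Van Bellegem and Van Keilegom, 2017), and debiased minimax estimation (Bennett et al., 2022). These methods require a sieve dimension or a penalty. Their $\sqrt n$ theory rests on approximation or source conditions for the unknown function or an associated Riesz representer.

For exogenous regressors, monotonicity of the link removes such choices. Balabdaoui, Groeneboom and Hendrickx (2019) obtained a $\sqrt n$-consistent estimator from isotonic regression. Otsu, Takahata and Xu (2019) built an empirical likelihood statistic on the same score and calibrated its weighted chi-squared limit by the bootstrap. Their aim was inference that needs no tuning and asks only that the link be bounded and monotone. Under endogeneity, isotonic regression is inconsistent, and monotonicity does not in general improve the rate for the link (see Chetverikov and Wilhelm, 2017). It is therefore unclear whether this aim can be reached, or even when the coefficients are $\sqrt n$-estimable.

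We address both questions. Call $h(W)$ an *orthogonal instrument* if its conditional mean given the index is zero. Suppose that every false coefficient value is refuted, with a margin proportional to its error, by an orthogonal instrument in an ellipsoid with squared semi-axes proportional to $\lambda_1\ge\lambda_2\ge\cdots$. Under boundedness and Lipschitz conditions, we show that the minimax rate is
$$n^{-1/2}\Big(\sum_{j\le n^2}\lambda_j^2\Big)^{1/4}.$$
Thus uniform $\sqrt n$-estimation is possible if and only if $\sum_j\lambda_j^2<\infty$, with no restriction on the degree of ill-posedness. In this case, under completeness and a nonsingular variance, we also prove a Wilks theorem that covers links with jumps and flat parts.

Both procedures use one pass of stochastic gradient descent–ascent with step size $n^{-1/2}$. The saddle point formulation is familiar (e.g., Dikkala, Lewis, Mackey and Syrgkanis, 2020). Santos (2011) estimated linear functionals through an estimated instrument rather than the structural function. Hirshberg and Wager (2021) removed bias by balancing a Donsker class in the exogenous case. Deshpande, Mackey, Syrgkanis and Taddy (2018) used recursively computed debiasing weights, and Kong and Valiant (2018) used sums over increasing indices to estimate operator powers without bias. The threshold $q/4$ is known for well-posed functionals (Robins, Tchetgen Tchetgen, Li and van der Vaart, 2009), where higher order influence functions reach it (Liu, Mukherjee, Newey and Robins, 2017). Our main technical step is to show that the unpenalized recursion is stable in a Schatten norm, whatever the conditional expectation operator. This allows instrument classes that are not Donsker.

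Section 2 gives the methods and results, and Section 3 verifies the assumptions in a severely ill-posed example. The proofs are in the appendix.

## 2. Main results

Consider the model
$$Y=\psi_0(U_{\beta_0})+\epsilon,\qquad E[\epsilon|W]=0,\qquad U_\beta=X_1+Z'\beta, \tag{1}$$
where $X=(X_1,Z')'\in\mathbb R^d$, $d\ge2$, $W\in[0,1]^q$ and $\beta_0\in\mathcal B=[-1,1]^{d-1}$. Some or all components of $X$ may appear in $W$. We write $\|\cdot\|$ for Euclidean, $\ell_2$ and operator norms, and $\|\cdot\|_2$ for the $L_2(P)$ norm.

If $E[h(W)|U_{\beta_0}]=0$, then $E[h(W)Y]=0$ whatever the link is. The difficulty is that such functions $h$ depend on the unknown law of $(X,W)$. To measure their smoothness, fix an orthonormal basis $\chi_1\equiv1,\chi_2,\ldots$ of $L_2[0,1]^q$ with
$$\sup_w\sum_{j\le J}|\chi_j(w)|\le C_0\sqrt J\quad\text{for all }J. \tag{2}$$
For weights $1=\lambda_1\ge\lambda_2\ge\cdots>0$, define
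$$\mathcal H=\Big\{h=\sum_jh_j\chi_j:\ \|h\|_{\mathcal H}^2=\sum_jh_j^2/\lambda_j<\infty\Big\},\qquad \mathcal N(\beta)=\{h\in\mathcal H:E[h(W)|U_\beta]=0\}. \tag{3}$$
Periodized compactly supported wavelets, ordered by resolution, satisfy (2). If they are sufficiently regular, $\lambda_j=j^{-2s/q}$ gives the periodic Sobolev space of order $s$. The default weights
$$\lambda_j=j^{-1/2}(1+\log j)^{-1} \tag{4}$$
are square summable, and their space $\mathcal H$ contains all these Sobolev spaces with $s>q/4$.

Let $H_{lm}$, $l\ge0$, $0\le m<2^l$, be the orthonormal Haar functions on $[0,1]$, and let $F(u)=1/2+\pi^{-1}\arctan u$. When $\sum_j\lambda_j^2<\infty$, define the kernels
$$K(w,\tilde w)=\sum_j\lambda_j\chi_j(w)\chi_j(\tilde w),\qquad L(u,\tilde u)=1+\sum_{l,m}2^{-2l/3}H_{lm}(F(u))H_{lm}(F(\tilde u)). \tag{5}$$
The series are understood in mean square. They may diverge on the diagonal, which is never used.

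Given $\beta$, a function $a\in\mathcal H$ and inputs $\eta_1,\ldots,\eta_n$, put $\delta=n^{-1/2}$ and compute, for $i=1,\ldots,n$,
$$
\begin{aligned}
\gamma_i&=a(W_i)+\delta\sum_{j<i}K(W_i,W_j)(\eta_j-f_j),\\
f_i&=\delta\sum_{j<i}\{1+(1-\delta)^{i-1-j}\}L(U_{\beta,i},U_{\beta,j})\gamma_j .
\end{aligned}\tag{6}
$$
This is gradient ascent in $h$ and descent in $\psi$ for $E[h(W)\{\eta-\psi(U_\beta)\}]$, with a geometric term that damps oscillations. We use it in two ways.

- The *instrument run* sets $\eta_i=0$. It turns $a$ into a nearly orthogonal instrument.
- The *link run* sets $a=0$ and $\eta_i=Y_i$. Its outputs $f_i$ are fitted values.

Fix starting instruments $a\in\mathcal H^k$. Let $\gamma_i(\beta)\in\mathbb R^k$ collect the instrument runs for the components of $a$. Let $\hat\psi_i(\beta)$ be the fitted value for observation $i$ in the link run on the sample *in reverse order*. Define
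$$\hat g_i(\beta)=\gamma_i(\beta)\{Y_i-\hat\psi_i(\beta)\}+\frac1n\sum_{j=1}^n\gamma_j(\beta)\hat\psi_j(\beta). \tag{7}$$
The second term makes the score $G_n(\beta)=\delta\sum_i\hat g_i(\beta)$ equal to $\delta\sum_i\gamma_i(\beta)Y_i$, so the fitted link serves only to studentize. In dual form, the empirical likelihood statistic is
$$\ell(\beta)=2\sup_{t\in\mathbb R^k}\sum_{i=1}^n\log\{1+t'\hat g_i(\beta)\}, \tag{8}$$
where $\log x=-\infty$ for $x\le0$. Let $M\ge 1$ be a constant, which need not be known.

**Assumption.**

**A1:** *The sample $\{Y_i,X_i,W_i\}_{i=1}^n$ is iid from (1), and $E[\epsilon^2|W]\le M$. The density of $W$ is at most $M$. For each $\beta\in\mathcal B$, the density of $U_\beta$ at $u$ is at most $M/(1+u^2)$.*

**A2:** *$\psi_0$ is nondecreasing and $|\psi_0|\le M$.*

**A3:** *(i) If $g(U_{\beta_0})$ is square integrable and $E[g(U_{\beta_0})|W]=0$, then $g(U_{\beta_0})=0$ almost surely. (ii) $V=E[\epsilon^2h(W)h(W)']$ is nonsingular, where $h$ is the componentwise orthogonal projection in $\mathcal H$ of $a$ onto $\mathcal N(\beta_0)$.*

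A3(i) is the usual completeness condition. It is qualitative and does not restrict how fast singular values decay. A3(ii) requires $\mathcal H$ to contain nontrivial orthogonal instruments.

**Theorem 1.** *Let $\sum_j\lambda_j^2<\infty$. Fix $\beta_0$ and a law of $(X,W,\epsilon)$ satisfying A1 and A3.*

*(i) $\ell(\beta_0)\xrightarrow{d}\chi^2_k$, uniformly over the links satisfying A2.*

*(ii) Suppose instead that the data are generated with $\beta_n=\beta_0+\tau/\sqrt n$ and a fixed link satisfying A2, and that $\sqrt nE[\psi_0(U_{\beta_n})-\psi_0(U_{\beta_0})|W]\to D(W)$ in $L_2(P)$. Then the limit of $\ell(\beta_0)$ is noncentral $\chi^2_k$ with noncentrality $E[hD]'V^{-1}E[hD]$.*

**Remark 1.** A confidence region is obtained by comparing $\ell(\beta)$ with a $\chi^2_k$ quantile, without a bootstrap or a variance adjustment. The user chooses the basis, the starting instruments and an ordering that does not depend on the data. With the weights (4), nothing has to be matched to the smoothness of the link or to the degree of ill-posedness. We do not claim semiparametric efficiency, or uniformity of the limit over the law of $(X,W)$.

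We next consider estimation. The weights need no longer be square summable. Let
$$r_n=n^{-1/2}\Big(\sum_{j\le n^2}\lambda_j^2\Big)^{1/4}. \tag{9}$$
For the estimator only, replace $\lambda_j$ in $K$ by $\tilde\lambda_j=\lambda_j1\{j\le n^2\}/(nr_n^2)$. On a block of $N$ observations, perform the link run with $\delta=N^{-1/2}$, and use its outputs $\gamma_i$ to compute
$$T(\beta)=N^{-3/2}\sum_{i=1}^N(N-i+1)\gamma_iY_i. \tag{10}$$
For $b=1,\ldots,n$, form $b$ disjoint blocks of length $\lfloor n/b\rfloor$, with statistics $T_{b1},\ldots,T_{bb}$. The estimator is
$$\hat\beta\in\arg\min_{\beta\in\mathcal B\cap r_n\mathbb Z^{d-1}}Q(\beta),\qquad Q(\beta)=\sum_{b=1}^nb^{-3}\sum_{t=1}^b|T_{bt}(\beta)|. \tag{11}$$
In place of A3 we use the following condition.

**A4:** *For every $\beta\in\mathcal B$: (i) $\|E[Y-\psi_0(U_\beta)|W]\|_2\le M\|\beta-\beta_0\|$; (ii) some $h_\beta\in\mathcal N(\beta)$ with $\|h_\beta\|_{\mathcal H}\le M$ satisfies $E[h_\beta(W)Y]\ge\|\beta-\beta_0\|$.*

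Part (i) holds for large $M$ if $E\|Z\|^2<\infty$ and either the link is Lipschitz or $X_1$ has a bounded density given $(Z,W)$. Part (ii) identifies $\beta_0$. The link need not be identified. Let $\mathcal P_M$ be the set of laws satisfying A1, A2 and A4.

**Theorem 2.** *For any basis satisfying (2) and any weights $1=\lambda_1\ge\lambda_2\ge\cdots>0$, the following hold.*

*(i) There is $C$, depending only on $(M,d,C_0)$, such that for all $n$ and $t>0$,*
$$\sup_{P\in\mathcal P_M}P\{\|\hat\beta-\beta_0\|>tr_n\}\le C/t.$$

*(ii) There are $M_0,c>0$, depending only on $(d,C_0,\lambda_{d+2})$, such that for $M\ge M_0$, $n\ge d$ and every estimator $\check\beta$,*
$$\sup_{P\in\mathcal P_M}P\{\|\check\beta-\beta_0\|\ge cr_n\}\ge1/4.$$

*In particular, for $M\ge M_0$, uniform $\sqrt n$-estimation over $\mathcal P_M$ is possible if and only if $\sum_j\lambda_j^2<\infty$.*

**Remark 2.** For $\lambda_j=j^{-2s/q}$,
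$$r_n\asymp\begin{cases}n^{-1/2},&s>q/4,\\ n^{-1/2}(\log n)^{1/4},&s=q/4,\\ n^{-2s/q},&s<q/4.\end{cases}$$
The estimator with weights (4) attains $n^{-1/2}$ for all $s>q/4$ without knowledge of $s$. This includes the range $q/4<s\le q/2$, where the Sobolev ball is not Donsker. For $s\le q/4$ the estimator uses $s$.

**Remark 3.** For smooth links, positive semiparametric information amounts to the existence of relevant orthogonal instruments in $L_2$ (compare Ai and Chen, 2003, and Severini and Tripathi, 2012). A4(ii) with $\lambda_j\equiv1$ is a global form of that condition. It gives $r_n=1$, so it does not even permit uniform consistency. This is a phenomenon of the kind found by Ritov and Bickel (1990), and Theorem 2 shows exactly how much smoothness removes it. Monotonicity enters the positive results only through the total variation of the link.

A Newton step gives asymptotic normality. Take $k=d-1$ and let $\iota_l$ be the $l$-th unit vector. Let $\hat\Gamma$ have $l$-th column $G_n(\hat\beta)-G_n(\hat\beta+\iota_l/\sqrt n)$, and put $\tilde\beta=\hat\beta+n^{-1/2}\hat\Gamma^{-1}G_n(\hat\beta)$.

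**Corollary 1.** *Suppose that $\sum_j\lambda_j^2<\infty$, A1–A4 hold, $\beta_0$ is interior and $E\|Z\|^2<\infty$. Suppose that the conditional density $p(\cdot|Z,W)$ of $X_1$ is absolutely continuous on $\mathbb R$, with Fisher information for location at most $M$. If*
$$\Gamma=E\Big[h(W)Z'\int p(u-Z'\beta_0|Z,W)\,d\psi_0(u)\Big]$$
*is nonsingular, then $\sqrt n(\tilde\beta-\beta_0)\xrightarrow{d}N(0,\Gamma^{-1}V\Gamma'^{-1})$.*

## 3. Example

Let $W=(W_1,W_2)$ with $W_1\in[0,1]^d$, and let
$$X|W\sim N\big(\Pi_1W_1+\pi_2(W_2),\ \Sigma(W_2)\big),$$
where $\Pi_1$ is invertible and $\pi_2,\Sigma,\Sigma^{-1}$ are bounded and measurable. Suppose that the density $p_W$ is bounded, and that on some ball it is positive and Hölder of order greater than $q/4$. Let $0<E[\epsilon^2|W]\le M$, and let $\psi_0$ be any nonconstant link satisfying A2, for example a step function. Recovering the link requires inverting a Gaussian smoothing operator, which is severely ill-posed. We use regular wavelets and the weights (4).

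A1, A4(i) and the Fisher information bound hold for large $M$. A3(i) follows from completeness of the normal location family.

To verify A4(ii), take a smooth probability density $\zeta$ supported inside the ball. For $v\in\mathbb R^d$, set
$$h^v=-(\Pi_1^{-1}v)'\nabla_{w_1}\zeta/p_W.$$
This function lies in a Sobolev space of order greater than $q/4$, so $\|h^v\|_{\mathcal H}\le C\|v\|$. For bounded $f$, integration by parts gives
$$E[h^v(W)f(X)]=\frac{d}{dt}\Big|_{t=0}\int\zeta(w)E[f(X+tv)|W=w]\,dw .$$
If $v=(-\beta'u,u')'$, the shift $X+tv$ leaves $U_\beta$ unchanged, so $h^v\in\mathcal N(\beta)$. Moreover,
$$E[h^vY]=u'(\beta_0-\beta)\int\bar p\,d\psi_0,$$
where $\bar p>0$ is the $\zeta$-average of the conditional densities of $U_{\beta_0}$. Taking $u$ in the direction of $\beta_0-\beta$ gives A4(ii).

Finally, take $\beta=\beta_0$ and $u=\iota_1,\ldots,\iota_{d-1}$, and use the resulting functions as $a$. Then $\Gamma=(\int\bar p\,d\psi_0)I$ and $V$ is nonsingular. The product $\det\Gamma\det V$ is continuous in $a$ and polynomial along lines. Hence both matrices are nonsingular for an open dense set of $a\in\mathcal H^{d-1}$. For such $a$ and interior $\beta_0$, Theorems 1 and 2(i) and Corollary 1 apply. The procedures use no knowledge of the form of the first stage.

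## Appendix A. Mathematical appendix

### A.1. Preliminaries

Here A1 and A2 hold, $\beta$ is fixed, $U=U_\beta$, and $O=(Y,X,W)$. The weights may be any nonincreasing square summable sequence in $[0,1]$. In this subsection, constants $C$ depend only on $M$, $C_0$ and a bound on $\sum_j\lambda_j^2$.

Let $\Phi(w)=(\lambda_j^{1/2}\chi_j(w))_j$. Let $\Psi(u)$ be the sequence consisting of $1$ and the $2^{-l/3}H_{lm}(F(u))$, ordered by level. Then $K(w,\tilde w)=\Phi(w)'\Phi(\tilde w)$ and $L(u,\tilde u)=\Psi(u)'\Psi(\tilde u)$. By A1, $F(U)$ has density at most $\pi M$.

If $\psi$ satisfies A2, each level-$l$ Haar coefficient of $\psi\circ F^{-1}$ is at most $2^{-l/2}$ times the oscillation on the corresponding interval. These oscillations sum to at most $2M$. Hence
$$\psi(U)=\theta'\Psi(U),\qquad\sum_m\theta_{lm}^2\le4M^22^{-l/3}, \tag{12}$$
and all such $\theta$ lie in one compact subset of $\ell_2$.

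For a sequence $\xi=(\xi_j)$ of square integrable random variables, define
$$\|\xi\|_*=\Big\{\sum_{j,l}(E\xi_j\xi_l)^2\Big\}^{1/4}.$$
This is the Schatten 4-norm of the map $v\mapsto v'\xi$ from $\ell_2$ to $L_2(P)$. It can be finite although $\xi\notin\ell_2$, and it equals $\|\xi\|$ for nonrandom $\xi$. We use the following consequences.

- $\|v'\xi\|_2\le\|v\|\|\xi\|_*$.
- For a bounded operator $A$, the sequence $A\xi$ defined by $v'(A\xi)=(A'v)'\xi$ satisfies $\|A\xi\|_*\le\|A\|\|\xi\|_*$.
- Subtracting a conditional expectation does not increase $\|\cdot\|_*$, since it is a contraction of $L_2(P)$.
- Second moment matrices of martingale differences $e_t$ add, so

$$\Big\|\sum_te_t\Big\|_*^2\le\sum_t\|e_t\|_*^2. \tag{13}$$

A superscript $>J$ means that the first $J$ coordinates are set to zero.

**Lemma 1.** *There are constants $c_J\le C$, $J\ge0$, with $c_J\to0$, such that the following hold, and hold also with $(\Psi,U)$ in place of $(\Phi,W)$.*

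*(a) $\|\Phi^{>J}(W)\eta\|_*^2\le c_J\|E[\eta^2|W]\|_2$ for every random variable $\eta$.*

*(b) If $\xi$ is independent of $O$ and $\|\xi\|_*<\infty$, then the series $\Phi(W)'\xi$ converges in $L_2(P)$, and $\|E[(\Phi(W)'\xi)^2|O]\|_2\le c_0\|\xi\|_*^2$.*

*Proof.* Put $c_J^2=M\sup_w\sum_{j>J}\lambda_j^2\chi_j(w)^2$. By (2), $\sum_{j\le J}\chi_j^2\le C_0^2J$. Summation by parts gives
$$c_J^2\le MC_0^2\sum_j\min(\lambda_j,\lambda_{J+1})^2,$$
which is bounded and tends to zero. For $\Psi$, level $l$ contributes $2^{-l/3}$ to the analogous sum, so the same is true. We take the larger of the two constants.

Let $I$ be a finite set of indices above $J$, and let $K_I$ be the corresponding part of $K$. For $v=v(W)$ and an independent copy $\tilde W$ of $W$,
$$\sum_{j,l\in I}(E[\Phi_j\Phi_lv])^2=E[K_I(W,\tilde W)^2v(W)v(\tilde W)]\le E[K_I(W,\tilde W)^2v(W)^2]\le c_J^2\|v\|_2^2. \tag{14}$$
Taking $v=E[\eta^2|W]$ proves (a).

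For (b), take the bounded function
$$v=E\Big[\Big(\sum_{j\in I}\Phi_j\xi_j\Big)^2\Big|O\Big]=\sum_{j,l\in I}\Phi_j\Phi_lE[\xi_j\xi_l].$$
The Cauchy–Schwarz inequality and (14) give
$$\|v\|_2^2=\sum_{j,l\in I}E[\xi_j\xi_l]E[\Phi_j\Phi_lv]\le c_0\|(\xi_j)_{j\in I}\|_*^2\|v\|_2.$$
Applied to tail sets $I$, this shows that the partial sums are Cauchy in $L_2(P)$. Fatou's lemma then gives the bound. ∎

We now write (6) in state form. Let $\eta_i$ be $0$ or $Y_i$, and put $\Phi_i=\Phi(W_i)$ and $\Psi_i=\Psi(U_i)$. Start from $\xi_0=(v_a,0,0)$, where $a=v_a'\Phi$, and define $\xi_i=(\xi_i^{(1)},\xi_i^{(2)},\xi_i^{(3)})$ by
$$
\begin{aligned}
\xi^{(1)}_i&=\xi^{(1)}_{i-1}+\delta\Phi_i(\eta_i-f_i),\\
\xi^{(2)}_i&=\xi^{(2)}_{i-1}+\delta\Psi_i\gamma_i,\\
\xi^{(3)}_i&=(1-\delta)\xi^{(3)}_{i-1}+\delta\Psi_i\gamma_i.
\end{aligned}
$$
Then $\gamma_i=\Phi_i'\xi^{(1)}_{i-1}$ and $f_i=\Psi_i'(\xi^{(2)}_{i-1}+\xi^{(3)}_{i-1})$.

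Let $S=E[\Phi(W)\Psi(U)']$, $\mu=E[\Phi(W)\eta]$ and $\bar\mu=(\mu,0,0)$. By Lemma 1(a), $S$ is a product of two Schatten-4 operators. Hence it is compact, and $\|S\|+\|\mu\|\le C$. We have
$$\xi_i=A\xi_{i-1}+\delta\bar\mu+\delta e_i,\qquad A=I+\delta B,\qquad B=\begin{pmatrix}0&-S&-S\\S'&0&0\\S'&0&-I\end{pmatrix}, \tag{15}$$
where $e_i$ is $(\Phi_i(\eta_i-f_i),\Psi_i\gamma_i,\Psi_i\gamma_i)$ minus its conditional mean given $O_1,\ldots,O_{i-1}$.

Since $v'Bv=-\|v^{(3)}\|^2\le0$, we have $\|A\|^2\le1+C/n$. Therefore
$$\max_{0\le l\le n}\|A^l\|\le C. \tag{16}$$
For any $\theta\in\ell_2$, put $\bar\theta=(0,\theta,0)$ and $w_\theta=(\sqrt n(\mu-S\theta),0,0)$. Iterating (15) gives
$$\xi_i-\bar\theta=A^i(\xi_0-\bar\theta)+\frac1n\sum_{l<i}A^lw_\theta+\delta\sum_{t\le i}A^{i-t}e_t. \tag{17}$$

**Lemma 2.** *Let $m_i=E\xi_i$ and $\bar m=\max_{0\le i\le n}\|m_i\|$. For $i\le n$ and $J\ge0$,*
$$\|\xi_i\|_*\le C(1+\bar m),\qquad\|e_i^{>J}\|_*^2\le Cc_J(1+\bar m)^2,$$
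*where the truncation is applied to each of the three blocks.*

*Proof.* By Lemma 1(b), $E[\gamma_i^2|O_i]$ and $E[f_i^2|O_i]$ have $L_2$ norm at most $C\|\xi_{i-1}\|_*^2$. Jensen's inequality and Lemma 1(a) then give
$$\|e_i^{>J}\|_*^2\le Cc_J(1+\|\xi_{i-1}\|_*^2).$$
By induction, all these norms are finite and (15) is well defined. By (13), (16) and (17),
$$\|\xi_i-m_i\|_*^2\le\frac Cn\sum_{t\le i}\big(1+\bar m^2+\|\xi_{t-1}-m_{t-1}\|_*^2\big).$$
The discrete Gronwall inequality completes the proof. ∎

### A.2. Proof of Theorem 1

Let $U=U_{\beta_0}$. We treat both parts together by writing
$$Y=\psi_n(U)+D_n+\epsilon.$$
Here $\psi_n$ is any sequence of links satisfying A2, and $D_n$ is a uniformly bounded function of $X$ with $D_n\to0$ almost surely and $\sqrt nE[D_n|W]\to D$ in $L_2(P)$. In (i), $D_n=0$. In (ii), $D_n\to0$ because $\psi_0$ is almost surely continuous at $U$. It suffices to study each component of $a$ separately until the last step.

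*Step 1: the mean dynamics.* Let $\Pi$ be the orthogonal projection onto $\ker S'\times\ker S\times\{0\}$. Then $\Pi B=B\Pi=0$. We claim that
$$\max_{n^{3/4}\le l\le n}\|A^l(I-\Pi)v\|\to0\quad\text{uniformly for $v$ in compact sets.} \tag{18}$$
The singular value decomposition of $S$ splits the range of $I-\Pi$ into orthogonal invariant subspaces. On $\{0\}\times\{0\}\times\ker S$, we have $B=-I$. Each singular value $\sigma>0$ gives a three-dimensional subspace, on which $B$ has characteristic polynomial
$$x^3+x^2+2\sigma^2x+\sigma^2.$$
Since $2\sigma^2>\sigma^2>0$, the Routh–Hurwitz criterion shows that all roots have negative real part. On each such subspace, a quadratic Lyapunov function gives $\|A^l\|\le C_\sigma e^{-c_\sigma\delta l}$ for small $\delta$. This proves convergence for a dense set of $v$, and (16) extends it to (18).

*Step 2: the random dynamics.* In the instrument run set $\theta=0$, so that $w_\theta=0$. In the link run let $\theta$ represent $\psi_n$ as in (12), so that $w_\theta=(E[\Phi\sqrt nD_n],0,0)$ converges. In both runs, $\xi_0-\bar\theta$ and $w_\theta$ stay in a compact set, and $\bar m$ is bounded by (16) and (17). We claim that
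$$\max_{n^{3/4}\le i\le n}\|(I-\Pi)(\xi_i-\bar\theta)\|_*\to0. \tag{19}$$
Apply $I-\Pi$ to (17). The first two terms vanish by (16) and (18). Let $P_J$ project onto the first $J$ coordinates of each block. By (13) and Lemma 2, the squared norm of the third term is at most
$$\frac Cn\sum_{l<n}\|A^l(I-\Pi)P_J\|^2+Cc_J.$$
Letting $n\to\infty$ and then $J\to\infty$ proves (19).

*Step 3: use of completeness.* If $Sv=0$, then $E[v'\Psi(U)|W]=0$, because $(\chi_j)$ is a basis and all $\lambda_j>0$. By A3(i), $v'\Psi(U)=0$ almost surely. Hence components in $\ker S$ do not contribute to products with $\Psi_i$. Now
$$f_i-\theta'\Psi_i=\Psi_i'(\xi_{i-1}^{(2)}-\theta+\xi_{i-1}^{(3)}),$$
so (19) and Lemmas 1(b) and 2 give, in both runs,
$$\frac1n\sum_i\big\|E[(f_i-\theta'\Psi_i)^2|O_i]\big\|_2\to0. \tag{20}$$

Consider the instrument run. By (20) and Lemma 1(a), $n^{-1}\sum_i\|e_i^{(1)}\|_*^2\to0$. The isometry $v\mapsto v'\Phi$ maps $\ker S'$ onto $\mathcal N(\beta_0)$. Writing $h=v_h'\Phi$, the projection of $\xi_i^{(1)}$ onto $\ker S'$ is therefore $v_h$ plus the projection of $\delta\sum_{t\le i}e_t^{(1)}$. With (13) and (19), this yields $\|\xi_i^{(1)}-v_h\|_*\to0$ uniformly over $n^{3/4}\le i\le n$.

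Also, $\delta\sum_i\gamma_i\psi_n(U_i)=\theta_n'\xi_n^{(2)}$, where the bounded vector $\theta_n$ representing $\psi_n$ may be taken orthogonal to $\ker S$. Thus Lemma 1(b) and (19) give
$$\frac1n\sum_iE\{\gamma_i-h(W_i)\}^2\to0,\qquad E\Big\{\delta\sum_i\gamma_i\psi_n(U_i)\Big\}^2\to0. \tag{21}$$

*Step 4: the likelihood ratio.* The weight $\gamma_i$ depends only on $W_i$ and earlier observations. Hence
$$\delta\sum_i\{\gamma_i-h(W_i)\}\epsilon_i\quad\text{and}\quad\delta\sum_i\gamma_i\{D_{ni}-E[D_{ni}|W_i]\}$$
are sums of martingale differences. The variance of the first vanishes by (21). That of the second is at most $C\|D_n^2\|_2\to0$, since $\|E[\gamma_i^2|O_i]\|_2\le C$. Using (21) for the remaining terms, we obtain
$$G_n(\beta_0)=\delta\sum_ih(W_i)\epsilon_i+E[hD]+o_p(1)\xrightarrow{d}N(E[hD],V). \tag{22}$$

Next, decompose
$$\gamma_i(Y_i-\hat\psi_i)-h(W_i)\epsilon_i=\{\gamma_i-h(W_i)\}\epsilon_i+\gamma_iD_{ni}+\gamma_i\{\psi_n(U_i)-\hat\psi_i\}.$$
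The averaged second moments of the first two terms vanish as above. Because the link run is in reverse order, $\gamma_i$ and $\hat\psi_i$ are independent given $O_i$. The second moment of the third term is therefore at most
$$\|E[\gamma_i^2|O_i]\|_2\,\big\|E[\{\hat\psi_i-\psi_n(U_i)\}^2|O_i]\big\|_2,$$
whose average vanishes by (20).

The second term in (7) equals $\delta G_n-n^{-1}\sum_i\gamma_i(Y_i-\hat\psi_i)$, which is $o_p(1)$. Hence $n^{-1}\sum_i\|\hat g_i-h(W_i)\epsilon_i\|^2\xrightarrow{p}0$. Since $h(W)\epsilon$ is square integrable,
$$\frac1n\sum_i\hat g_i\hat g_i'\xrightarrow{p}V,\qquad\max_i\|\hat g_i\|=o_p(\sqrt n).$$
With $t=\delta u$, the objective in (8) is $2u'G_n-u'Vu+o_p(1)$, uniformly for bounded $u$. By concavity, $\ell(\beta_0)=G_n'V^{-1}G_n+o_p(1)$. Both conclusions follow from (22), and uniformity in (i) holds because $\psi_n$ was arbitrary. ∎

### A.3. Proof of Theorem 2(i)

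We use A.1 with the weights $\tilde\lambda_j$. Since $\sum_j\tilde\lambda_j^2=1$, all constants depend only on $(M,d,C_0)$. For a link run on $N$ observations, define
$$\Delta=\inf_{\theta\in\ell_2}\{\|\theta\|+\sqrt N\|\mu-S\theta\|\}.$$

**Lemma 3.** *$ET\ge c\Delta^2-C$ and $ET^2\le C(1+\Delta)^4$.*

*Proof.* Here $\delta=N^{-1/2}$ and $\xi_0=0$. Taking expectations in (17) gives $\bar m\le C\Delta$. Conversely, let $\theta=N^{-1}\sum_{i<N}(m_i^{(2)}+m_i^{(3)})$. The first block of (15) gives $m_N^{(1)}=\sqrt N(\mu-S\theta)$, so
$$\Delta\le\|\theta\|+\sqrt N\|\mu-S\theta\|\le3\bar m. \tag{23}$$

Write $T=N^{-1}\sum_{i=1}^Ns_i$, where $s_i=\delta\sum_{j\le i}\gamma_jY_j$. By the second block of (15),
$$s_i=\delta\sum_{j\le i}(\gamma_jY_j-\mu'\xi_{j-1}^{(1)})+\delta\sum_{j\le i}(\mu-S\theta)'\xi^{(1)}_{j-1}+\theta'\Big(\xi_i^{(2)}-\delta\sum_{j\le i}e_j^{(2)}\Big).$$
The first sum is a martingale with $L_2$ norm at most $C(1+\bar m)$. By (13), (23) and Lemma 2, the other two terms have $L_2$ norm at most $C\bar m(1+\bar m)$. This proves the second claim.

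For the first claim, note that
$$m_i-m_{i-1}=\delta(Bm_{i-1}+\bar\mu)=\delta A^{i-1}\bar\mu.$$
Using $v'Bv\le0$ and (16),
$$\|m_i\|^2-\|m_{i-1}\|^2\le2\delta\bar\mu'm_{i-1}+C/N=2\delta E[\gamma_iY_i]+C/N.$$
Thus $2ET\ge N^{-1}\sum_i\|m_i\|^2-C$.

It remains to compare this average with $\bar m^2$. We have $m_{i+j}=m_i+A^im_j$. If $i\ge N/2$, average the inequality $\|m_i\|\le\|m_j\|+C\|m_{i-j}\|$ over $0\le j\le i$. Otherwise, average $\|m_i\|\le\|m_{i+j}\|+C\|m_j\|$ over $0\le j\le N-i$. In both cases $\|m_i\|\le CN^{-1}\sum_j\|m_j\|$. Hence $\bar m^2\le CN^{-1}\sum_j\|m_j\|^2$, and (23) finishes the proof. ∎

Put $R=\|\beta-\beta_0\|/r_n$. For $N\le n$, we claim that
$$\Delta\le C(1+R),\qquad R\le C(1+\sqrt{n/N}\,\Delta). \tag{24}$$
For the first bound, let $\theta$ represent $\psi_0$. Since $\tilde\lambda_j\le1/(nr_n^2)$, A4(i) gives $\sqrt n\|\mu-S\theta\|\le CR$, and (12) bounds $\|\theta\|$.

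For the second, truncate the expansion of $h_\beta$ after $n^2$ terms. The truncated function is $v'\Phi$ with $\|v\|\le M\sqrt n\,r_n$. The remainder has $L_2(P)$ norm at most $C\lambda_{n^2}^{1/2}\le Cr_n$, by monotonicity of the weights. For every $\theta$, A4(ii) gives
$$\|\beta-\beta_0\|\le E[h_\beta(W)\{Y-\theta'\Psi(U_\beta)\}]\le M\sqrt n\,r_n\|\mu-S\theta\|+Cr_n(1+\|\theta\|).$$
This proves (24).

There is a grid point $\beta^*$ with $R\le\sqrt d$. By (24) and Lemma 3,
$$EQ(\beta^*)\le C\sum_bb^{-2}\le C.$$

Now take a grid point with $R\ge R_0$, where $R_0$ is a large constant, and let $b=\lceil R^{1/4}\rceil$. Since $R\le2\sqrt{dn}$, we have $b\le n$ when $R_0$ is large. For $N=\lfloor n/b\rfloor$, (24) gives $\Delta^2\ge cR^2/b$. By Lemma 3 and the Paley–Zygmund inequality, each $|T_{bt}(\beta)|$ exceeds $cR^2/b$ with probability at least $c$. The $b$ blocks are independent and $R^2/b^4\ge R/16$. Hence, for some $c'>0$,
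$$P\{Q(\beta)<c'R\}\le\exp(-cR^{1/4}).$$
At most $(2j+3)^{d-1}$ grid points have $j\le R<j+1$. Since $Q(\hat\beta)\le Q(\beta^*)$, for $t\ge R_0$ we obtain
$$P\{\|\hat\beta-\beta_0\|>tr_n\}\le P\{Q(\beta^*)\ge c't\}+\sum_{j\ge\lfloor t\rfloor}(2j+3)^{d-1}e^{-cj^{1/4}}\le C/t.$$
Enlarging $C$ covers $t<R_0$. ∎

### A.4. Proof of Theorem 2(ii)

We use the random sign method (Ingster and Suslina, 2003) to hide a component of the first stage. A similar obstruction arises with many weak instruments in linear models (Mikusheva and Sun, 2022).

*Construction.* Let $E_0$ denote expectation under the uniform law of $(Y,X,W)$ on $\{-1,1\}\times[-1,1]^d\times[0,1]^q$. Densities are taken with respect to this law. Let $\zeta\ge0$ be smooth and supported in $\{\sum_l|x_l|<1/2\}$, with $E_0\zeta(X)=1$. Put $\omega(x)=5x_1^3-3x_1$.

Let $\psi^0$ and $\psi^1$ be the identity function truncated to $[-d,d]$ and $[-1/2,1/2]$, respectively. Let $\beta^0=0$ and $\beta^1=(\tau,0,\ldots,0)'$. Then $E_0[\psi^0(U_{\beta^0})\omega]=0$, whereas
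$$b_\tau:=E_0[\psi^1(U_{\beta^1})\omega]\to-9/128\quad\text{as }\tau\to0.$$
Since $r_n\le1$, we can take $\tau=\tau_0r_n$ with a small constant $\tau_0$ and have $|b_\tau|\ge1/20$.

For signs $\sigma=(\sigma_j)$, define
$$\rho_\sigma=\sum_{j=d+2}^{n^2}\sigma_j\rho_j\chi_j,\qquad\rho_j^2=\frac{\lambda_j}{n^2r_n^2}.$$
For $j\le n^2$, monotonicity gives $\lambda_j\le nr_n^2j^{-1/2}$, so $\rho_j\le n^{-1/2}j^{-1/4}$. Summing (2) over dyadic blocks and using (9), we get
$$\sup_w|\rho_\sigma(w)|\le C,\qquad n^2\sum_j\rho_j^4\le1,\qquad\sum_j\lambda_j\rho_j^2\ge cr_n^2. \tag{25}$$

Let $\chi^*=(\chi_2,\ldots,\chi_{d+1})'$ and $t_\sigma=\rho_\sigma-(\tau/b_\tau)\chi_3$. For $i=0,1$, set
$$p^i_\sigma(y,x,w)=1+\kappa\big[-\chi^*(w)'\nabla\zeta(x)+t_\sigma(w)\omega(x)+y\{\chi_2(w)+i\,b_\tau\rho_\sigma(w)\}\big].$$
Let $p_*$ be the same expression with $\rho_\sigma$ replaced by zero everywhere. It does not depend on $i$. For a small constant $\kappa$, all these functions are densities with values in $[1/2,3/2]$, and $W$ is uniform under each.

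*Membership in $\mathcal P_M$.* Both links are odd, and both have slope one at the index values on the support of $\zeta$. Under $p^i_\sigma$, integration by parts gives
$$E[\psi^i(U_{\beta^i})|W]=\kappa\{\chi_2+i\tau\chi_3+i\,b_\tau t_\sigma\}=\kappa\{\chi_2+i\,b_\tau\rho_\sigma\}=E[Y|W].$$
Thus (1) holds with $(\beta^i,\psi^i)$. A1, A2 and A4(i) hold for large $M$, because the variables and densities are bounded and the links are Lipschitz.

For A4(ii), fix $\beta\ne\beta^i$. Let $u=(\beta^i-\beta)/\|\beta^i-\beta\|$ and $v=(-\beta'u,u')'$, and define
$$h_\beta=\frac1\kappa\Big\{v'\chi^*+\frac{v_2\tau}{b_\tau}\cdot\frac{\sum_j\lambda_j\sigma_j\rho_j\chi_j}{\sum_j\lambda_j\rho_j^2}\Big\}.$$
The last fraction has $\mathcal H$-norm $(\sum_j\lambda_j\rho_j^2)^{-1/2}\le C/r_n$, so $\|h_\beta\|_{\mathcal H}\le C$.

By construction, $h_\beta$ is orthogonal in $L_2[0,1]^q$ to $1$ and to $t_\sigma$. Hence, for bounded $f$,
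$$E[h_\beta(W)f(X)]=-E_0[f(X)v'\nabla\zeta(X)].$$
This is zero if $f$ is a function of $U_\beta$, which is constant in the direction $v$. For $f=\psi^i(U_{\beta^i})$ it equals $\|\beta^i-\beta\|$. So A4(ii) holds for large $M$.

*Indistinguishability.* Let $\bar P^i$ be the average, over uniform signs, of the $n$-fold product of $p^i_\sigma$. We have $p_\sigma^i-p_*=\kappa\rho_\sigma(w)\{\omega(x)+i\,b_\tau y\}$. Therefore
$$E_0[p^i_\sigma p^i_{\tilde\sigma}/p_*]=1+\sigma'\Xi\tilde\sigma,\qquad\Xi_{jl}=\rho_j\rho_l\int\chi_j\chi_l\Omega\,dw,$$
for a function $\Omega$ with $0\le\Omega\le C\kappa^2$.

Let $\nu_j$ be the eigenvalues of $\Xi$. The bound $\rho_j^2\rho_l^2\le(\rho_j^4+\rho_l^4)/2$, Bessel's inequality and (25) give $n^2\sum_j\nu_j^2\le C\kappa^4$. The moment generating function of a random sign is at most that of a standard normal variable. Replacing $\sigma$ and then $\tilde\sigma$ by normal vectors, we bound the chi-squared divergence by
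$$1+\chi^2(\bar P^i\,\|\,p_*^{\otimes n})\le E\exp(n\sigma'\Xi\tilde\sigma)\le\prod_j(1-n^2\nu_j^2)^{-1/2}\le(1-C\kappa^4)^{-1/2}.$$
For small $\kappa$, each $\bar P^i$ is within total variation distance $1/4$ of $p_*^{\otimes n}$. The two error probabilities of any test between $\bar P^0$ and $\bar P^1$ then sum to at least $1/2$. Hence every estimator has error at least $\tau/2$ with probability at least $1/4$ under some $p^i_\sigma$. ∎

### A.5. Proof of Corollary 1

Let $\beta_n=\beta_0+\tau_n/\sqrt n$, with $\tau_n$ bounded and nonrandom. Given $(Z,W)$, the law of $U_{\beta_n}$ is that of $U_{\beta_0}$ shifted by $Z'\tau_n/\sqrt n$. The Fisher information bound and $E\|Z\|^2<\infty$ make this family differentiable in quadratic mean. Hence the law of $\{U_{\beta_n,i},W_i\}_{i=1}^n$ is contiguous to that of $\{U_{\beta_0,i},W_i\}_{i=1}^n$ (van der Vaart, 1998, Theorem 7.2 and Example 6.5). The instrument run is a fixed function of these variables, so (21) implies
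$$\frac1n\sum_i\|\gamma_i(\beta_n)-h(W_i)\|^2\xrightarrow{p}0,\qquad\delta\sum_i\gamma_i(\beta_n)\psi_0(U_{\beta_n,i})\xrightarrow{p}0. \tag{26}$$

Let $D_n=\psi_0(U_{\beta_0})-\psi_0(U_{\beta_n})$ and $\epsilon_{ni}=\epsilon_i+D_{ni}-E[D_{ni}|W_i]$. By (26), the conditional variance of the martingale $\delta\sum_i\{\gamma_i(\beta_n)-h(W_i)\}\epsilon_{ni}$ vanishes in probability. By Lenglart's inequality, so does the martingale. Also $\delta\sum_ih(W_i)(\epsilon_{ni}-\epsilon_i)=o_p(1)$, since $E[\|h\|^2D_n^2]\to0$.

The density $p(\cdot|Z,W)$ is continuous and bounded by $\sqrt M$. By dominated convergence,
$$\sqrt nE[D_n|Z,W]+Z'\tau_n\int p(u-Z'\beta_0|Z,W)\,d\psi_0(u)\to0\quad\text{in }L_2(P).$$
Together with (26), these facts yield
$$G_n(\beta_n)=\delta\sum_ih(W_i)\epsilon_i-\Gamma\tau_n+o_p(1). \tag{27}$$

By Theorem 2(i), $\hat\beta$ is $\sqrt n$-consistent, and it lies on a grid with mesh $r_n\asymp n^{-1/2}$. With probability arbitrarily close to one, it therefore takes one of a bounded number of nonrandom values. So (27) holds at $\hat\beta$ and at each $\hat\beta+\iota_l/\sqrt n$. It follows that $\hat\Gamma\xrightarrow{p}\Gamma$ and
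$$\sqrt n(\tilde\beta-\beta_0)=\Gamma^{-1}\delta\sum_ih(W_i)\epsilon_i+o_p(1).$$
The central limit theorem completes the proof. ∎
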